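# Smaller Initializations Make Overparameterized Matrix Sensing Less Robust to Changing Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized gradient descent from a small initialization can recover a low-rank matrix even if an adversary replaces the measurement operator at every iteration. Wind (2023) proved this for operators with restricted isometry constant $O(1/(\sqrt r\kappa^2))$, where $r$ is the rank and $\kappa$ the condition number of the target. We ask how large this constant can be, and find that the answer depends on the initialization scale $\epsilon$. For small learning rates and targets of unit norm, the threshold is, up to universal factors,

$$\max\left\{\frac1{\sqrt{\log(1/\epsilon)}},\ \frac1{\sqrt r\,\min(\kappa,r)}\right\}.$$

Below the threshold, every sequence of operators leads to recovery. Above it, injective and nearly isometric operators can hold gradient descent near the origin forever. Thus moderately small initializations tolerate a constant that involves neither $r$ nor $\kappa$. Vanishing initializations lose this tolerance, although their threshold never falls below order $r^{-3/2}$.

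## 1 Introduction

Matrix sensing is a standard model for implicit regularization. A low-rank matrix $Y$ is observed through linear measurements, and gradient descent fits them with a product $UV^\top$ of wide factors. The model has no rank constraint, but a small initialization leads to the low-rank solution. In the usual guarantees, shrinking the initialization costs time, improves accuracy, and leaves the requirement on the measurements unchanged.

Wind (2023) showed that recovery survives when the measurement operator changes adversarially between iterations. Each operator needs the Restricted Isometry Property (RIP) with constant $\rho\lesssim1/(\sqrt r\kappa^2)$, and the initialization need only be moderately small. He suggested that the factor $\sqrt r$ is an inherent limitation of RIP in this setting. These two features of his theorem raise a question:

*How much freedom can an adversary have in changing the measurements, and does the answer depend on how small the initialization is?*

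We answer it up to universal constants, for small learning rates.

- **Recovery.** Gradient descent succeeds against every sequence of operators if either $\rho\lesssim1/\sqrt{\log(1/\epsilon)}$ or $\rho\lesssim1/(\sqrt r\min(\kappa,r))$.
- **Failure.** If both conditions fail by a large constant factor, there is a target for which an adversary prevents any learning. A periodic sequence, chosen in advance, can even make the origin attracting in all signal directions.
- **The factor $\sqrt r$.** It is therefore necessary when $\epsilon$ is exponentially small in $r$, and unnecessary when $\log(1/\epsilon)\ll r$.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_i$, $\lambda_i$ for singular values and eigenvalues in decreasing order. A scalar added to a matrix means that multiple of the identity. For symmetric $A$, the positive part is $A_+$, and $\{A,B\}=AB+BA$. The dilation of a rectangular matrix $Z$ is $\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. The letters $c,C$ denote positive universal constants that may change between lines.

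## 2 Main results

Let $Y\in\mathbb R^{n_1\times n_2}$ have rank at most $r\le\min(n_1,n_2)$. Assume that $\|Y\|=1$ and that its nonzero singular values are at least $1/\kappa$. We call such a $Y$ an *$(r,\kappa)$-target*. Other values of $\|Y\|$ follow by rescaling. Put $n=n_1+n_2$.

**Definition 2.1 (Gradient descent with changing measurements).** Let $\mathcal A_0,\mathcal A_1,\dots$ be linear measurement operators and $\eta>0$. The factors $U^{(k)}\in\mathbb R^{n_1\times h}$ and $V^{(k)}\in\mathbb R^{n_2\times h}$ evolve by

$$W^{(k+1)}=(I+\eta M^{(k)})W^{(k)},\qquad W^{(k)}=\begin{pmatrix}U^{(k)}\\V^{(k)}\end{pmatrix},$$

where $M^{(k)}$ is the dilation of $\mathcal A_k^*\mathcal A_k(Y-U^{(k)}V^{(k)\top})$. This is a gradient step on $\frac12\|\mathcal A_k(Y-UV^\top)\|^2$.

**Definition 2.2 (RIP).** An operator $\mathcal A$ has RIP with rank $s$ and constant $\rho$ if $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\rho\|Z\|_F^2$ whenever $\operatorname{rank}Z\le s$.

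For an initialization scale $\epsilon\in(0,1)$, define

$$L=\log(1/\epsilon),\qquad d=\min(\kappa,r),\qquad \rho_\star=\max\left\{\frac1{\sqrt L},\frac1{d\sqrt r}\right\}.$$

### 2.1 Recovery below the threshold

**Theorem 2.3.** There are universal $c,C>0$ such that the following holds. Let $Y$ be an $(r,\kappa)$-target, and suppose

$$\epsilon:=\|W^{(0)}\|\in(0,n^{-C}],\qquad \sigma_n(W^{(0)})\ge\epsilon^{1.02},\qquad \eta\le\epsilon^4 .$$

Suppose every $\mathcal A_k$ has RIP with rank $r+1$ and constant $\rho\le c\rho_\star$. Then

$$\|Y-U^{(k)}V^{(k)\top}\|_F\le CL\sqrt{\frac r{k\eta}}\qquad\text{whenever}\quad rL^2\le k\eta\le\epsilon^{-1/20}.$$

In particular, the error is at most $\epsilon^{1/50}$ at $k=\lfloor\epsilon^{-1/20}/\eta\rfloor$.

**Remark 2.4.** The statement is deterministic, so the operators may depend on the iterates. For a Gaussian initialization with $h\ge2n$, the ratio $\|W^{(0)}\|/\sigma_n(W^{(0)})$ is at most a constant with probability at least $1-2e^{-ch}$ (Vershynin, 2018). The assumption on $\sigma_n$ then holds.

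**Sample complexity:** With high probability, $O(nr/\rho^2)$ Gaussian measurements give the required RIP (Candès and Plan, 2011). Hence $O(nr\log(n/\theta))$ measurements, reused at every step, give error $\theta$ in $\operatorname{poly}(n/\theta)$ iterations, for every $\kappa$.

**Comparison with Wind (2023):** Our requirement on $\rho$ is weaker, and by the next theorem it is optimal. His result allows larger learning rates, additional perturbations and somewhat narrower factors, and it has a better error exponent. We have not optimized the powers of $\epsilon$. Our iteration bound is polynomial in $n$ only when $1/\epsilon$ is.

### 2.2 Failure above the threshold

**Theorem 2.5.** There are universal $c,C>0$ such that the following holds. Let $C\rho_\star\le\rho<1$ and $0<\eta\le c$. There is an $(r,\kappa)$-target $Y$ with the following properties, for every width $h$.

1. For every initialization with $\|W^{(0)}\|\le\epsilon$, some sequence of operators gives $\|U^{(k)}V^{(k)\top}\|\le\epsilon$ for all $k$.
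2. A single periodic sequence of operators gives the same bound for all initializations with $\|W^{(0)}\|\le\epsilon\sqrt\eta$. Along this sequence, $Y^\top U^{(k)}\to0$ and $YV^{(k)}\to0$.

All these operators have RIP with constant $\rho$ at every rank.

**No information is missing:** Each operator is injective and noiseless, so it determines $Y$. The origin is a strict saddle of each individual loss. The theorem concerns switching and gives no lower bound for a fixed operator.

**Three regimes:** Together, the theorems give $\rho_\star^{-2}=\min\{L,\ r\kappa^2,\ r^3\}$ as the sharp scale. Shrinking the initialization reduces robustness until $L$ reaches $r\min(\kappa,r)^2$. Increasing the condition number beyond $r$ has no further effect.

## 3 Related work

The following guarantees concern plain gradient descent from a small initialization.

| Work | Setting | Sufficient order of $\rho$ |
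|---|---|---|
| Li, Ma and Zhang (2018) | Symmetric | $1/(\sqrt r\kappa^3\log^2n)$ |
| Soltanolkotabi, Stöger and Xie (2023) | Asymmetric | $1/(\sqrt r\kappa^3)$ |
| Wind (2023) | Asymmetric, changing operators | $1/(\sqrt r\kappa^2)$ |
| This work | Asymmetric, changing operators | $\rho_\star$, also necessary |

Li, Ma and Zhang already noted that their analysis allows mini-batches that each satisfy RIP. With spectral initialization and known rank, $O(nr\kappa^2)$ Gaussian measurements suffice for gradient descent in the symmetric case (Stöger and Zhu, 2024), and for scaled gradient descent in the asymmetric case (Li and Huang, 2026). Those proofs use the randomness of a fixed operator. We know of no earlier matching bounds for changing operators.

Entropy potentials are standard for matrix mirror descent (Tsuda, Rätsch and Warmuth, 2005). Wu and Rebeschini (2021) applied them to matrix sensing, and transferred their conclusions to gradient flow when the measurement matrices commute. We use such a potential directly on the factorized dynamics, without commutativity. We also use conservation of the imbalance (Du, Hu and Lee, 2018) and a variant of Wind's reduction to perturbed gradient flow. Our spectral gap estimate is a nonlinear relative of the quadratic form criteria for exponential dichotomies (Coppel, 1978).

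Cancelling growth by exchanging expanding and contracting directions is a classical idea in the theory of Lyapunov exponents, associated with Millionshchikov and Mañé. See Bochi (2002), and Bochi and Bonatti (2012) for the mixing of neighboring exponents. Here the exchanges must be made exactly, by gradient steps, and in optimal time. For this we borrow the Lie bracket argument of ensemble control (Li and Khaneja, 2006).

## 4 Reduction to perturbed gradient flow

This section and Appendices A and B assume the hypotheses of Theorem 2.3. Put

$$T=\epsilon^{-1/20},\qquad \lambda=\epsilon^2/T=T^{-41},\qquad \ell=Kr,$$

where $K\ge2$ is a universal integer chosen in Appendix A. Generic constants do not depend on $K$. We fix $K$ first, then the constant in $\rho\le c\rho_\star$, and finally the exponent in $\epsilon\le n^{-C}$. The last choice ensures that $L\ge K$, and that every fixed polynomial in $n,L,K$ appearing below is at most $T$.

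Let $M_t=M^{(\lfloor t/\eta\rfloor)}$, and solve $\dot\Phi_t=M_t\Phi_t$ with $\Phi_0=I$. Define the invertible $n\times n$ matrices

$$F_t=\Phi_t\big(W^{(0)}W^{(0)\top}\big)^{1/2},\qquad X_t=F_tF_t^\top .$$

Then $2\lambda\preceq X_0\preceq\epsilon^2$. Let $J=\operatorname{diag}(I_{n_1},-I_{n_2})$ and write $A'=JAJ$. Set

$$R=\widehat Y-\tfrac12(X-X'),\qquad E=M-R,\qquad X_\star=2\widehat Y_+,\qquad \Delta=X-X_\star .$$

Thus $\dot F=(R+E)F$ and $\dot X=\{M,X\}$. Since $M'=-M$, the imbalance $B=F^\top JF$ is constant, and

$$\|B\|\le\epsilon^2,\qquad\|B^{-1}\|\le\frac1{2\lambda}.\tag{1}$$

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $X$, with $x_j=0$ for $j>n$. Let $t_*\le T$ be the largest time such that

$$x_1\le T\quad\text{and}\quad x_{\ell+1}\le\epsilon\qquad\text{on }[0,t_*].\tag{2}$$

All estimates are made on this interval. We will show that both inequalities are strict there, which forces $t_*=T$.

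The matrices involved are piecewise analytic in time. By Rellich's theorem, outside finitely many times each eigenvalue of such a symmetric matrix $A$ has derivative $u^\top\dot Au$, for a corresponding unit eigenvector $u$. Differential inequalities are understood in this sense.

**Lemma 4.1.** For $t\le t_*$ and $k=\lfloor t/\eta\rfloor$:

1. $\|W^{(k)}W^{(k)\top}-X_t\|\le\epsilon$.
2. $\|R\|_F\le\|\Delta\|_F\le2\|R\|_F+T^{-19}$.
3. If $\operatorname{rank}A\le6\ell$, then $|\langle A,E\rangle|\le\xi\|A\|_F$, where $\xi=CK\rho\|R\|_F+T^{-19}$.

*Proof.* We have $\Phi^{-1}=J\Phi^\top J$, so (2) gives $\|\Phi^{\pm1}\|\le T^{21}$. Splitting a matrix into rank-one terms shows $\|\mathcal A_j\|^2\le2n$.

Suppose inductively that $\|W^{(j)}\|^2\le2T$ for $j<k$. Then $\|M^{(j)}\|\le T^2$. The increments of $\Phi_{j\eta}^{-1}W^{(j)}$ are

$$\Phi_{(j+1)\eta}^{-1}\big(I+\eta M^{(j)}-e^{\eta M^{(j)}}\big)W^{(j)},$$

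and have norm at most $T^{26}\eta^2$. Summing gives $\|W^{(k)}-\Phi_{k\eta}W^{(0)}\|\le T^{48}\eta\le T^{-32}$, which closes the induction. Also $\|(\Phi_t-\Phi_{k\eta})W^{(0)}\|\le2\eta T^3$. This proves item 1.

The first inequality of item 2 follows from $2R=\Delta'-\Delta$. For the second, $\|XX'\|=\|FBF^\top\|\le\epsilon^2T$, so the squares of $X+X'$ and $|X-X'|$ differ by at most $4\epsilon^2T$. The inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for $P,Q\succeq0$ yields

$$\|X-(X-X')_+\|\le\epsilon\sqrt T.$$

Taking positive parts is nonexpansive in Frobenius norm, so $\|(X-X')_+-X_\star\|_F\le2\|R\|_F$.

For item 3, polarization gives $|\langle P,(\mathcal A_k^*\mathcal A_k-I)Q\rangle|\le\rho\|P\|_F\|Q\|_F$ when both ranks are at most $\lfloor(r+1)/2\rfloor$. Splitting singular value decompositions into orthogonal pieces extends this to ranks at most $12\ell$, with constant $24K\rho$.

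By (2) and item 1, both $Y-U^{(k)}V^{(k)\top}$ and the upper right block of $R$ lie within $2\epsilon$ of one matrix $Q$ of rank at most $r+\ell$. Apply the bound to this $Q$ and to $P=A_{12}+A_{21}^\top$. The remaining terms are at most $\operatorname{poly}(n,K)\,\epsilon\|A\|_F$. ∎

## 5 Proof overview

### 5.1 Moderately small initializations

When $\rho\lesssim L^{-1/2}$, we track an entropy between $X$ and the target. Its derivative is an inner product whose weights are at most $O(L)$. The weighting is an integral of operators that at most double the rank, so RIP applies with a loss of only $\sqrt L$. A time-weighted form of the estimate shows that only $O(r)$ eigenvalues of $X$ exceed $\epsilon$, which closes (2). Appendix A gives the details.

### 5.2 Arbitrarily small initializations

When $\rho\lesssim1/(d\sqrt r)$, a residual of size $m$ produces a perturbation much smaller than $m/d$. The spectrum of $\widehat Y$ has a gap of order $m/d$ below $m$, either next to zero or by the pigeonhole principle. Everything above this gap is learned, and the residual halves. Appendix B iterates this argument. One of the two cases always applies, so together they prove Theorem 2.3.

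### 5.3 The adversary

Near the origin, each eigendirection of a symmetric target expands or contracts at a rate equal to its eigenvalue. We take $b$ copies of $2s$ equally spaced eigenvalues in $[-1,1]$. Two neighboring directions can be exchanged in time $O(s)$ by a perturbation of Frobenius norm $O(1/s)$. This requires only $\rho\asymp(bs^3)^{-1/2}$.

After $O(bs^2)$ exchanges, every direction has visited every rate and its growth has cancelled. This takes time $O(\rho^{-2})$, during which the factors grow by at most $e^{O(\rho^{-2})}$. If $L\gg\rho^{-2}$, they remain near the origin and the cycle can be repeated. Appendix C proves Theorem 2.5 in this way.

## A Proof of Theorem 2.3 when $L\le rd^2$

In this case $\rho\le c/\sqrt L$.

### A.1 Setup

Let $\phi(x)=\log(1+x/\lambda)$, so that $0\le\phi\le3L$ on $[0,T]$. Let $(y_i,v_i)$ and $(x_j,u_j)$ be orthonormal eigenpairs of $2\widehat Y$ and $X$. The numbers $p_{ij}=\langle v_i,u_j\rangle^2$ form a doubly stochastic matrix. Define

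$$f(y,x)=\int_{y_+}^x\frac{s-y}{s+\lambda}\,ds\ge0,\qquad D=\sum_{i,j}p_{ij}f(y_i,x_j).$$

Up to an additive constant, $D=\operatorname{tr}X-\operatorname{tr}\big((2\widehat Y+\lambda)\phi(X)\big)$. Since $f(y,x)\le x+3L|y|$, we have $D_0\le CrL$.

Also $\|\Delta\|_F^2=\sum p_{ij}(x_j-(y_i)_+)^2$. Bounding the denominator in $f$ by $x_1+3\le\|\Delta\|_F+5$ gives $\|\Delta\|_F^2\le2(\|\Delta\|_F+5)D$. Hence

$$\|\Delta\|_F\le C(D+\sqrt D).\tag{3}$$

For $s\ge\lambda$, put

$$\mathcal K_sA=s(X+s)^{-1}\{X,A\}(X+s)^{-1},\qquad \langle A_1,A_2\rangle_X=\int_\lambda^\infty\langle\mathcal K_sA_1,A_2\rangle\,\frac{ds}s .$$

The operator $\mathcal K_s$ at most doubles the rank. In the eigenbasis of $X$, it multiplies each entry by a number in $[0,\min(1,2T/s)]$. The inner product therefore has entrywise weights

$$w_{ij}=(x_i+x_j)\frac{\phi(x_i)-\phi(x_j)}{x_i-x_j}\le\min\Big(CL,\frac{x_i+x_j}\lambda\Big),$$

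where the quotient is a derivative if $x_i=x_j$. Moreover, $w_{ij}\ge1/2$ if $\max(x_i,x_j)\ge\lambda$.

Let $H=2\widehat Y-X=2R-X'$ and $q=\|H\|_X$. The formula $\frac d{dt}\phi(X)=\int_\lambda^\infty(X+s)^{-1}\dot X(X+s)^{-1}ds$ gives

$$\dot D=-\langle H,M\rangle_X=-\tfrac12q^2-\tfrac12\langle H,X'\rangle_X-\langle H,E\rangle_X.\tag{4}$$

### A.2 Decrease of the entropy

**Lemma A.1.** We have $\|R\|_F+\|\Delta\|_F\le C(q+T^{-18})$ and $\dot D\le-\frac14q^2+T^{-16}$.

*Proof.* First, (1) gives

$$\|X'\|_X^2\le\frac2\lambda\operatorname{tr}(X'XX')=\frac2\lambda\|BF^\top\|_F^2\le T^{-36}.\tag{5}$$

Let $P$ project onto the eigenvectors of $X$ with eigenvalue below $\lambda$. Since $J=FB^{-1}F^\top$, we have $\|PJP\|\le1/2$. Thus $A=PRP$ satisfies $|\langle A,A'\rangle|\le\frac14\|A\|_F^2$. Because $R'=-R$,

$$\|A\|_F^2=\tfrac12\langle A-A',R\rangle\le\sqrt{5/8}\,\|A\|_F\|R\|_F .$$

The entries of $R-A$ have weight at least $1/2$, so $\|R\|_X^2\ge\frac3{16}\|R\|_F^2$. Together with (5) and Lemma 4.1, this proves the first claim.

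By (2), we can write $H=H_0+H_1$ with $\operatorname{rank}H_0\le3\ell$ and $\|H_1\|\le\epsilon$. Apply item 3 of Lemma 4.1 to $\mathcal K_sH_0$. Since $\|\mathcal K_sH_0\|_F^2\le\min(1,2T/s)\langle\mathcal K_sH_0,H_0\rangle$, Cauchy–Schwarz gives

$$|\langle H_0,E\rangle_X|\le\xi\int_\lambda^\infty\|\mathcal K_sH_0\|_F\frac{ds}s\le C\xi\sqrt L\,\|H_0\|_X .$$

Furthermore, $\|H_1\|_X\le T^{-19}$ and $\|E\|_X\le C\sqrt{nL}\,\xi\le T^2$. If $K\rho\sqrt L$ is small enough, it follows that $|\langle H,E\rangle_X|\le q^2/8+2T^{-17}$. Insert this and (5) into (4). ∎

Integrating gives

$$D_t+\int_0^tq_s^2\,ds\le CrL.\tag{6}$$

By (3), $x_1\le CrL<T$.

**Lemma A.2.** We have $tD_t+\int_0^ts\,q_s^2\,ds\le CrL^2$.

*Proof.* Let $\Sigma(\tau)$ be the sum of the singular values of $Y$ smaller than $\tau$. Integrating each term separately gives

$$\int_0^\infty\Sigma(a/t)\,dt\le ra\qquad(a>0).\tag{7}$$

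For $|y|\le2$ and $0\le x\le T$,

$$f(y,x)\le(x-y_+)_++\begin{cases}|y|\phi(x),&y\le0,\\ CL\,(y-x)_+^2/y,&y>0.\end{cases}$$

For $y\le0$ or $x\ge y$, this is immediate from the integral. For $y/2\le x<y$, bound its denominator below by $y/2$. For $x<y/2$, use $f\le y\phi(y)$.

Now sum against $p_{ij}$, with a cutoff $\tau\ge1/T$.

- The first term contributes at most $\sqrt\ell\|\Delta\|_F+n\epsilon$, by Cauchy–Schwarz over $j\le\ell$.
- The second term contributes at most $CL\Sigma(\tau)$ from $|y_i|<2\tau$.
- It contributes at most $CL\|\Delta\|_F^2/\tau$ from $y_i\ge2\tau$.
- From $y_i\le-2\tau$, it contributes at most $\|\phi(X)^{1/2}X_\star'\|_F^2/\tau\le(CL\|\Delta\|_F^2+T^{-36})/\tau$. Here we used $X_\star'=X'-\Delta'$, $\phi(X)\preceq X/\lambda$, and (5).

Lemma A.1 now gives

$$D\le C\sqrt\ell\,q+CL\Sigma(\tau)+CLq^2/\tau+T^{-16}.$$

Take $\tau=C_1L/t$, with $C_1$ large enough that the third term is at most $tq^2/16$. Also $C\sqrt\ell\,q\le tq^2/16+C\ell/t$. Hence, for $t\ge1$,

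$$\frac d{dt}(tD)\le-\frac t8q^2+CL\,\Sigma(C_1L/t)+\frac{C\ell}t+2T^{-15}.$$

Integrate using (7) and $\ell\log T\le KrL\le rL^2$. The interval $[0,1]$ is covered by (6). ∎

### A.3 Bounding the number of large eigenvalues

**Lemma A.3.** For a suitable universal $K$, we have $x_{\ell+1}<\epsilon$ on $[0,t_*]$.

*Proof.* We may assume $\ell<n$. Define

$$G=\sum_{j\le\ell}\log\frac{\min(\max(x_j,\epsilon^2),\epsilon)}{\epsilon^2}.$$

Then $G_0=0$, and it suffices to prove $G<\ell L$. Let $P$ project onto those $u_j$, $j\le\ell$, with $\epsilon^2<x_j<\epsilon$. Since $\dot x_j=2x_ju_j^\top Mu_j$,

$$\dot G=2\langle P,M\rangle\le\operatorname{tr}(PX_\star)+\operatorname{tr}(PX')+2\sqrt\ell\,\xi .$$

From $JF=F^{-\top}B$ and $\|PF^{-\top}\|\le1/\epsilon$, we get $\operatorname{tr}(PX')\le n\epsilon^2$. Splitting the singular values of $Y$ at $L/t$ gives

$$\operatorname{tr}(PX_\star)\le2\Sigma(L/t)+\frac tL\|X_\star P\|_F^2,\qquad\|X_\star P\|_F\le\|\Delta\|_F+\sqrt n\,\epsilon .$$

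By (7) and the preceding two lemmas, this term integrates to at most $CrL$. Finally,

$$\int_0^tq_s\,ds\le\Big(\int_0^t(1+s)q_s^2\,ds\Big)^{1/2}\sqrt{\log(1+T)}\le C\sqrt r\,L^{3/2}.$$

Therefore $G\le(C_2+CK^{3/2}\rho\sqrt L)\,rL$, with $C_2$ independent of $K$. Choose $K\ge2C_2$, and then make $\rho\sqrt L$ small. ∎

Thus $t_*=T$. For $t\ge rL^2$, Lemma A.2 and (3) give $\|\Delta_t\|_F\le CL\sqrt{r/t}$. Lemma 4.1 transfers this bound to the iterates. ∎

## B Proof of Theorem 2.3 when $L>rd^2$

### B.1 Setup

In this case $\rho\le c/(d\sqrt r)$. Fix $\zeta=1/100$, and let $\gamma>0$ be a sufficiently small universal constant. Generic constants in this appendix do not depend on $\gamma$.

By (2),

$$\|\Delta\|_F\le\sqrt{r+\ell}\,\|\Delta\|+C\sqrt n\,\epsilon.\tag{8}$$

Apply item 3 of Lemma 4.1 to rank-one matrices. If $c$ is small enough in terms of $\gamma$ and $K$, we obtain

$$\|\Delta\|\le2m,\quad m\ge1/T\qquad\Longrightarrow\qquad\|E\|\le\gamma m/d.\tag{9}$$

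Let $g(\mu)$ be the distance from $\mu$ to $\operatorname{spec}(\widehat Y)\cup\{0\}$. This function is even.

### B.2 Spectral gaps and contraction

**Lemma B.1.** Let $|\mu|\le2$ and $g=g(\mu)\ge T^{-2}$. Suppose $\|E\|\le g/4$ on an interval $[a,b]\subset[0,t_*]$. Then, on this interval:

1. The quantity $\psi_\mu=\lambda_1\big(F^\top(\mu-\widehat Y)F\big)$ satisfies $\dot\psi_\mu\le2\mu\psi_\mu+\epsilon^4T$ whenever it is nonnegative.
2. If $\mu>0$, then $X_t\succeq\widehat Y-\mu$ for $t\ge a+C_3L/\mu$, where $C_3\ge1$ is universal. If this inequality holds at time $a$, it holds throughout.

*Proof.* We have $\dot F=(\widehat Y+E)F-\frac12FF^\top F+\frac12JFB$. Put $G=\mu-\widehat Y$, let $u$ be a top unit eigenvector of $F^\top GF$, and put $v=Fu$. Then

$$\dot\psi_\mu=2\mu\psi_\mu-2\|Gv\|^2+2v^\top GEv-\psi_\mu\|v\|^2+v^\top GJFBu .$$

Since $\|v\|\le\|Gv\|/g$, this is at most $2\mu\psi_\mu-\|Gv\|^2+\epsilon^2\sqrt T\|Gv\|$. Item 1 follows.

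For item 2, put instead $G=\widehat Y-\mu$ and $\omega=\lambda_1(F^{-1}GF^{-\top})$. The desired inequality is $\omega\le1$. The identities $F^{-1}=B^{-1}F^\top J$ and $G'=-\mu-\widehat Y$ imply

$$\omega\le\|B^{-1}\|^2\max(\psi_{-\mu},0).$$

Initially $\psi_{-\mu}\le3T$. By item 1, it is at most $\epsilon^4T^3$ after time $CL/\mu$. At that point $\omega\le T^5$.

Now suppose $1\le\omega\le T^6$. Let $u$ be a top unit eigenvector of $F^{-1}GF^{-\top}$ and put $v=F^{-\top}u$. Then $Gv=\omega Xv=\omega Fu$ and $v^\top Gv=\omega$. Therefore

$$\begin{aligned}
\dot\omega=-2v^\top MGv&=-2\mu\omega-(2-\omega^{-1})\|Gv\|^2-2v^\top EGv-\omega\,v^\top JFBu\\
&\le-2\mu\omega-\tfrac12\|Gv\|^2+\omega\epsilon^2\sqrt T\,\|Gv\|/g\\
&\le-2\mu\omega+\omega^2\epsilon^4T/g^2\ \le\ -\mu\omega .
\end{aligned}$$

Hence $\omega$ reaches $1$ after a further time $CL/\mu$, and it cannot cross $1$ from below. ∎

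**Lemma B.2.** Let $m\ge1/T$ and $\|\Delta_a\|\le m$. Suppose that $\|E\|\le\gamma m/d$ and $X\succeq\widehat Y-\zeta m$ on $[a,b]\subset[0,t_*]$. Then $\|\Delta_t\|\le3m/2$ on this interval, and $\|\Delta_t\|\le m/2$ once $t\ge a+6/m$.

*Proof.* Substituting $X=X_\star+\Delta$ in $\dot X=\{M,X\}$ gives

$$\dot\Delta=-\{|\widehat Y|,\Delta\}+\{E,X_\star\}-(\Delta-E)^2+E^2+\tfrac12\{X,X'\}.$$

The last term has norm at most $\epsilon^2T$. To remove the second term, define

$$S_t=\int_a^te^{-(t-s)|\widehat Y|}\{E_s,X_\star\}e^{-(t-s)|\widehat Y|}\,ds .$$

The function $\max_i\sigma_i(Y)e^{-s\sigma_i(Y)}$ is bounded both by the corresponding sum and by $e^{-s/\kappa}$. Its integral over $s\ge0$ is therefore at most $d$. Hence $\|S\|+\|E\|\le5\gamma m\le\zeta m$.

Let $N=\Delta-S$ and $\nu=\|N\|$. Then

$$\dot N=-\{|\widehat Y|,N\}-(N+S-E)^2+E^2+\tfrac12\{X,X'\}.$$

Suppose $\nu\ge m/4$, so that $\zeta m\le\nu/25$. If $\nu$ is attained at a positive eigenvalue, then

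$$\dot\nu\le-(\nu-\zeta m)^2+(\zeta m)^2+\epsilon^2T\le-\nu^2/2.$$

Otherwise, let $Nv=-\nu v$ with $\|v\|=1$. The assumption on $X$ says that $\Delta\succeq-|\widehat Y|-\zeta m$. Thus $v^\top|\widehat Y|v\ge\nu-2\zeta m$, and

$$\dot\nu\le-2\nu(\nu-2\zeta m)+(\nu+\zeta m)^2+\epsilon^2T\le-\nu^2/2.$$

Consequently $\nu\le m$ throughout, and $\nu\le m/4$ after time $6/m$. ∎

### B.3 Halving the residual

Put $m_j=2^{1-j}/\zeta$ and $\mu_0=2$. For $j\ge1$, choose $\mu_j$ as follows.

- If $\kappa\le r$, let $\mu_j=\min(\zeta m_j,1/(2\kappa))$.
- If $\kappa>r$, the singular values of $Y$ cut $[\zeta m_j/2,\zeta m_j]$ into at most $r+1$ intervals. Let $\mu_j$ be the midpoint of the longest.

In both cases $\mu_j\le\zeta m_j$ and $g(\mu_j)\ge\zeta m_j/(8d)$. Taking $\gamma\le\zeta/64$ gives

$$\gamma m_j/d\le\tfrac14\min\big(g(\mu_j),g(\mu_{j+1})\big).\tag{10}$$

Let $A=12/\zeta$. Call stage $j$ *short* if either of the following holds:

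- $\mu_{j+1}=\mu_j$;
- $\mu_{j+1}\ge\zeta m_j/4$, and $Y$ has no singular value in $[m_j/A,Am_j]$.

Otherwise call it *long*. Starting from $t_0=0$, let $t_{j+1}-t_j$ be $6/m_j$ for a short stage and $C_3L/\mu_{j+1}$ for a long stage. Write $m(t)=m_j$ on $[t_j,t_{j+1})$.

Every stage lasts at least $6/m_j$. Hence all stages starting by time $T$ have $m_j\ge1/T$, and there are $O(L)$ of them.

**Lemma B.3.** On $[0,t_*]$, we have $\|\Delta_t\|\le2m(t)$. Moreover,

$$\int_0^Tm(t)\,dt\le CdL,\tag{11}$$

and $t\,m(t)\le CL$ when $\kappa>r$.

*Proof.* We show inductively that $\|\Delta_{t_j}\|\le m_j$ and $X_{t_j}\succeq\widehat Y-\mu_j$. Both hold for $j=0$.

During stage $j$, as long as $\|\Delta\|\le2m_j$, equations (9) and (10) and Lemma B.1 preserve $X\succeq\widehat Y-\mu_j$. Lemma B.2 then improves the bound on $\|\Delta\|$ to $3m_j/2$. By continuity, these bounds hold throughout the stage. At its end, $\|\Delta\|\le m_{j+1}$.

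It remains to check $X\succeq\widehat Y-\mu_{j+1}$ at that time. For a long stage, this is Lemma B.1. If $\mu_{j+1}=\mu_j$, it is already known. In the remaining case, let $\Pi$ project onto the eigenvectors of $\widehat Y$ with eigenvalue above $Am_j$. Write $v=v_1+v_2$ with $v_1=\Pi v$. Using $v_2^\top Xv_2\ge0$,

$$v^\top(X-\Pi\widehat Y)v\ge(A-1)m_j\|v_1\|^2-2m_j\|v_1\|\|v_2\|\ge-\frac{m_j}{A-1}\|v\|^2 .$$

Since $\widehat Y\preceq\Pi\widehat Y+m_j/A$, we get $X\succeq\widehat Y-3m_j/A\succeq\widehat Y-\mu_{j+1}$. This completes the induction.

Short stages contribute $O(L)$ in total to (11). If $\kappa>r$, each singular value makes only $O(1)$ stages long, and every stage lasts $O(L/m_j)$. This gives both claims about $m(t)$.

If $\kappa\le r$, stage $0$ contributes $O(\kappa L)$. Any later long stage has $\mu_{j+1}=\zeta m_j/2<1/(2\kappa)$ and $Am_j\ge1/\kappa$. There are $O(1)$ such stages, each contributing $O(L)$. ∎

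In particular, $x_1\le2+2m_0<T$.

### B.4 Bounding the remaining eigenvalues

**Lemma B.4.** On $[0,t_*]$, we have $x_{r+1}<\epsilon$.

*Proof.* Let $\delta(t)=\gamma m(t)/d$, and let $\beta(t)$ be the least positive number with $g(\beta(t))\ge4\delta(t)$. This is a nonincreasing step function with values in $[T^{-2},2]$.

Its jumps can only decrease $\psi_{\beta(t)}$. Item 1 of Lemma B.1 therefore gives $\psi_{\beta(t)}\le4\epsilon^2\exp(2\int_0^t\beta)$. On the subspace $\{u:\widehat Y_+Fu=0\}$, of codimension at most $r$, we have $\beta\|Fu\|^2\le\psi_\beta\|u\|^2$. Thus

$$x_{r+1}\le4\epsilon^2T^2\exp\Big(2\int_0^T\beta\,dt\Big).$$

It suffices to show $\int_0^T\beta\le C\gamma L$. For small $\gamma$ this is at most $L/4$, and then $x_{r+1}\le4\epsilon^{1.4}<\epsilon$.

If $\kappa\le r$, then $8\delta\le1/\kappa$. Hence $\beta=4\delta$, and (11) applies.

If $\kappa>r$, let $N(z)$ count the singular values in $[z/2,z]$. This interval contains a point at which $g\ge z/(4(N(z)+1))$. Therefore $z<\beta(t)$ implies $z\le16(N(z)+1)\delta(t)$.

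If $N(z)=0$, this says $z\le16\delta(t)$. Otherwise, $t\,m(t)\le CL$ gives $t\le C\gamma LN(z)/(rz)$. Measuring the region $\{(t,z):0<z<\beta(t)\}$, we obtain

$$\int_0^T\beta\,dt\le16\int_0^T\delta\,dt+\frac{C\gamma L}r\int_0^\infty N(z)\frac{dz}z\le C\gamma L,$$

because the last integral is at most $r\log2$. ∎

Thus $t_*=T$. Since $m$ is nonincreasing, (11) gives $m(t)\le CdL/t$. For $t\ge rL^2\ge d^2$, equation (8), with $K$ now fixed, yields $\|\Delta_t\|_F\le CL\sqrt{r/t}$. Lemma 4.1 completes the proof of Theorem 2.3. ∎

## C Proof of Theorem 2.5

### C.1 An exact exchange

The dilation of a symmetric matrix $S$ acts as $S$ on $U+V$ and as $-S$ on $U-V$. An exchange must therefore work for both signs at once. Let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma C.1.** There are a universal integer $q$ and universal $c,C>0$ with the following property. For every integer $p\ge1/c$ and every $|\tau|\le c$, there are symmetric traceless $2\times2$ matrices $S_1,\dots,S_q$ of norm at most $C$ such that both products

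$$\prod_{i=1}^q\big(I\pm(\tau I+S_i/p)\big)^p$$

are positive multiples of $\Omega$.

*Proof.* Let $Z_1=\operatorname{diag}(1,-1)$, $Z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and $Z_{i+2}=Z_i$. We seek $S_i=z_iZ_i$. With $u=1/p$, the product with the plus sign is a positive multiple of

$$G(z,u,\tau)=\prod_{i=1}^q\exp\Big(\frac1u\operatorname{artanh}\Big(\frac{uz_i}{1+\tau}\Big)Z_i\Big)\in SL_2(\mathbb R).$$

Since $\Omega Z_i\Omega^{-1}=-Z_i$, the other product is a positive multiple of $\Omega G(z,u,-\tau)\Omega^{-1}$. It therefore suffices to solve $\Theta(z,u,\tau)=(0,\Omega)$, where

$$\Theta(z,u,\tau)=\Big(\frac1{2\tau}\log\big(G(z,u,\tau)G(z,u,-\tau)^{-1}\big),\ G(z,u,\tau)\Big)\in\mathfrak{sl}_2\times SL_2 .$$

This map extends analytically to a neighborhood of each point $(z,0,0)$. By the implicit function theorem, we only need a solution at $u=\tau=0$ where the derivative in $z$ is surjective.

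Give $\mathfrak{sl}_2\times SL_2$ the group law $(a,G)(\tilde a,\tilde G)=(a+G\tilde aG^{-1},G\tilde G)$. This Lie group is connected, and

$$\Theta(z,0,0)=\prod_i\big(-z_iZ_i,\ e^{z_iZ_i}\big)=\prod_i\exp(z_i\chi_i).$$

Here the Lie algebra is identified with $\mathfrak{sl}_2\otimes\mathbb R[\tau]/(\tau^2)$, and $\chi_i=(1-\tau)Z_i$. The double brackets of $\chi_1,\chi_2$ include $4(1-3\tau)Z_1$ and $4(1-3\tau)Z_2$. The generated algebra thus contains $Z_i$ and $\tau Z_i$, and is the whole Lie algebra.

By Chow's theorem, one-parameter subgroups whose generators generate the Lie algebra of a connected group generate that group. So every element is a finite product of factors $\exp(z\chi_i)$.

The span of all $\operatorname{Ad}(k)\chi_i$ is an ideal containing $\chi_1,\chi_2$, so it is also the whole algebra. Choose a basis $\operatorname{Ad}(k_j)\chi_{i_j}$. The map $y\mapsto\prod_jk_j\exp(y_j\chi_{i_j})k_j^{-1}$ is a submersion at $y=0$, where its value is the identity. Expand each $k_j^{\pm1}$ as a finite product, and append a product equal to $(0,\Omega)$. After inserting zero coefficients to make the indices alternate, this gives the required $q$ and $z$. ∎

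### C.2 The target and the schedule

Fix positive integers $s,b$ with $N:=bs^3\ge2$, to be chosen below. Let

$$Y_0=\operatorname{diag}(y_1,\dots,y_{2s}),\qquad y_i=\frac{2s+1-2i}{2s-1}.$$

Let $Y$ consist of $b$ diagonal copies of $Y_0$, padded with zeros. It has norm $1$, rank $r_0=2sb$ and condition number $2s-1$. Also $\|Y\|_F^2\ge r_0/3$.

We define a periodic sequence of matrices $Y_k$ close to $Y$. To exchange coordinates $i,i+1$ in one copy, put

$$\bar y=\tfrac12(y_i+y_{i+1}),\qquad\tau=\eta\bar y,\qquad p=\lceil s/\eta\rceil,$$

and apply Lemma C.1. For $l=q,\dots,1$ in turn, replace that $2\times2$ block by $\bar yI+S_l/(p\eta)$ for $p$ steps. Leave the rest of $Y$ unchanged. Every copy remains symmetric and traceless, and $\|Y_k-Y\|_F\le C/s$. Hence

$$\|Y_k-Y\|_F\le\frac{C_4}{\sqrt N}\|Y\|_F.\tag{12}$$

A *round* performs the exchanges $i=1,\dots,2s-1$ in each copy, one exchange at a time. We repeat this round forever. A group of $2s$ rounds has $P$ steps, where $\eta P\le CN$.

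Call the first $r_0$ rows of $U$ and of $V$ *inner*, and the other rows *outer*.

**Lemma C.2.** On the inner rows, for all $j\le k$,

$$\big\|(I+\eta\widehat Y_{k-1})\cdots(I+\eta\widehat Y_j)\big\|\le\Lambda e^{-c\eta^2(k-j)},\qquad\Lambda=e^{CN}.$$

*Proof.* Pass to the coordinates $(U\pm V)/\sqrt2$. Fix a sign and a copy. By Lemma C.1, the product over one round has exactly one nonzero entry in each row and column. Its permutation is a product of the successive adjacent transpositions, so it is a $2s$-cycle. The $2s$-th power of this matrix is therefore the identity times its determinant, up to sign.

For symmetric traceless $S$ with $\eta\|S\|\le1/2$,

$$\log\det(I\pm\eta S)\le-\eta^2\|S\|_F^2/4.$$

The chosen copy has squared Frobenius norm at least $cs$ during at least half the steps of a round. For $s\ge2$, its unchanged diagonal entries ensure this. For $s=1$, we have $b\ge2$, so the copy is unchanged at least half the time.

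A round has $P/(2s)$ steps, so its determinant is at most $e^{-c\eta^2P}$. This bounds the norm of the product over $2s$ rounds. Incomplete groups at the two ends contribute at most $e^{C\eta P}$. ∎

We now choose $s$ and $b$. The hypothesis $C\rho_\star\le\rho<1$ implies $r\ge2$. Starting from $(1,1)$, increase $s$ by unit steps to

$$s_0=\min\big(\lfloor(\kappa+1)/2\rfloor,\lfloor r/2\rfloor\big)\ge d/3,$$

and then increase $b$ to $\lfloor r/(2s_0)\rfloor$. Each pair gives an $(r,\kappa)$-target. Each step multiplies $N$ by at most $8$, and the final value is at least $rd^2/36$.

Put $C_5=\max(2,16C_4^2)$. Since $\rho\ge C/(d\sqrt r)$ with $C$ large, some pair satisfies

$$C_5\rho^{-2}\le N\le8C_5\rho^{-2}.$$

Since also $\rho\ge C/\sqrt L$, we may assume that $\Lambda\le\epsilon^{-1/10}$, and that $\epsilon/\rho$ is below any prescribed universal constant.

### C.3 The measurement operators

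Given matrices $Z_0\ne0$ and $Z_1$, there is a self-adjoint operator $\mathcal B$ on matrix space with $\mathcal BZ_0=Z_1$ and $\|\mathcal B\|=\|Z_1\|_F/\|Z_0\|_F$. Take a scaled reflection on their span, and zero on its orthogonal complement. If $\|\mathcal B\|\le\rho<1$, then $\mathcal A=(I+\mathcal B)^{1/2}$ has RIP with constant $\rho$ at every rank.

*Proof of item 1.* Suppose inductively that $Z=U^{(k)}V^{(k)\top}$ satisfies $\|Z\|\le\epsilon$. Let $Z_{\rm out}$ be $Z$ with its first $r_0$ rows and columns set to zero. Choose $\mathcal B_k$ so that

$$(I+\mathcal B_k)(Y-Z)=Y_k-Z_{\rm out}.$$

We have $\|Z-Z_{\rm out}\|_F\le\sqrt{2r_0}\,\epsilon$. The upper left block shows $\|Y-Z\|_F\ge\|Y\|_F/2$. By (12),

$$\|\mathcal B_k\|\le2C_4/\sqrt N+C\epsilon\le\rho.$$

The inner rows now follow exactly the linear iteration of Lemma C.2. The outer rows of $U$ and $V$ are multiplied on the right by the contractions $I-\eta V_{\rm out}^\top V_{\rm out}$ and $I-\eta U_{\rm out}^\top U_{\rm out}$, respectively. Both factors therefore have norm at most $(\Lambda+1)\epsilon\le\sqrt\epsilon$, which closes the induction. ∎

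*Proof of item 2.* Choose $\mathcal B_k$ periodically, with $\mathcal B_kY=Y_k-Y$. Then $\|\mathcal B_k\|\le C_4/\sqrt N\le\rho$, and

$$\mathcal A_k^*\mathcal A_k(Y-Z)=Y_k-Z-\mathcal B_kZ.$$

The matrix $\mathcal B_kZ$ is supported on the upper left $r_0\times r_0$ block, and depends only on that block of $Z$. Since $r_0\le2N$, we have $\|\mathcal B_kZ\|\le C\|Z\|$.

Suppose $\|W\|\le4\Lambda\epsilon\sqrt\eta$ up to the current step. The outer rows of $U$ and $V$ are multiplied by the contractions $I-\eta V^\top V$ and $I-\eta U^\top U$. The update of the inner rows $W_{\rm in}$ differs from the linear iteration by at most

$$C\eta\|W\|^2\|W_{\rm in}\|\le C\eta^2\Lambda^2\epsilon^2\|W_{\rm in}\|.$$

Lemma C.2 and the discrete Grönwall inequality give

$$\|W^{(k)}_{\rm in}\|\le\Lambda\big(e^{-c\eta^2}+C\eta^2\Lambda^3\epsilon^2\big)^k\|W^{(0)}\|\le\Lambda e^{-c\eta^2k/2}\,\epsilon\sqrt\eta .$$

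Thus $\|W^{(k)}\|\le(\Lambda+2)\epsilon\sqrt\eta$, which closes the induction and gives $\|U^{(k)}V^{(k)\top}\|\le\epsilon$. The inner rows tend to zero, so $Y^\top U^{(k)}\to0$ and $YV^{(k)}\to0$. ∎
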